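# On the Identifiability of Excitation Networks from Aggregated Counts with Unknown Offspring Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a network of mutually exciting events can be learned from counts alone, when both the delays and the law of the number of triggered events are unknown. Existing results fix that law to be Poisson or Bernoulli. We give a necessary and sufficient condition for two networks with unknown laws and arbitrary feedback to be indistinguishable. It shows that the skeleton is always identifiable, and that a network is identifiable unless two adjacent types belong to an explicit finite-dimensional family. For Poisson immigration we list all ambiguities: they are reversals of certain paths and cycles of Bernoulli edges. For acyclic graphs we solve the problem for all mechanisms with affine conditional cumulants, a class containing both linear models and random sums. Two such models agree exactly when they are connected by edge reversals, and each reversal requires one of the six families with quadratic variance function. No result assumes faithfulness.

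## 1. Introduction

Infections, network alarms and trades trigger further events of other types, and a common learning task is to find which types trigger which. Precise timestamps help, because causes precede their effects. Many data sets, however, report only daily or weekly counts, and an entire cascade may fall inside one reporting period.

The direction of an edge must then be read from the joint law of the counts. Current theory does this by fixing the *offspring law*, the law of the number of events triggered by one event. Hawkes processes take it to be Poisson, and thinning models take it to be Bernoulli. The choice matters. With Poisson immigration, a single edge can be oriented in the first model and cannot be oriented in the second. In applications the law is seldom known, and in epidemics it is often far from Poisson (Lloyd-Smith et al., 2005).

This leaves a basic question: do the counts determine the network when these laws are unknown? To our knowledge, it has been open even for two types joined by one edge.

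### 1.1 Contributions

1. We give a complete invariant of the law of the totals, for any number of types and any feedback (Theorem 3.3). The edges between two types can be ambiguous only if their laws come from a polynomial of degree at most two in each of two variables (Theorem 3.5).
2. For Poisson immigration and unknown offspring laws, we determine every equivalence class (Theorem 3.8).
3. We show that every identifiable network with finite second moments can be estimated consistently from one count series with unknown delays (Theorem 3.10).
4. We characterize equivalence for acyclic models with affine conditional cumulants, whether the variables are discrete, continuous or mixed (Theorem 4.3).

### 1.2 Related work

Achab et al. (2018) estimate a Hawkes network from integrated cumulants, and Cheysson and Lang (2022) estimate a parametric Hawkes model from binned counts. Both take identifiability as a hypothesis. Jung and Lee (2026) obtain local identification from third-order cumulants in a Hawkes model with a latent signal.

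The closest global result is that of Qiao et al. (2023). They prove identifiability for Poisson offspring and immigration, assuming acyclicity and faithfulness. Qiao et al. (2024) and Xiang et al. (2024) orient edges of acyclic models with Bernoulli offspring and Poisson immigration, the latter by examining generating functions near zero. In each case the competing model must use the same parametric laws. We allow both models to have unknown laws and cycles.

Several earlier ideas enter our proofs. Gong et al. (2017) and Fan et al. (2024) replace a delayed autoregression by an instantaneous model over long windows. Lemma 2.3 adapts the boundary-term argument of the latter to cascades. Lagrange inversion for total progeny is classical (Good, 1960). Theorem 3.5 is a counterpart of Lie's theorem on double translation surfaces (see Little, 1983), although we prove it directly. Variance functions of the kind it produces appear in Letac (2016).

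Theorem 4.3 follows the form of Chickering's (1995) characterization of Markov equivalence. Its two-variable step applies to cumulant functions the differentiation method used for additive noise models (Hoyer et al., 2009; Zhang and Hyvärinen, 2009). Darolles et al. (2006) classified time-reversible compound autoregressions, which is the case of that step with equal marginals and equal forward and backward kernels.

## 2. Preliminary

We define the model and then reduce the delayed process to an instantaneous one. We write $z^x=\prod_i z_i^{x_i}$ and $|x|=\sum_i|x_i|$.

### 2.1 Excitation Networks and their Counts

**Definition 2.1 (Network).** A network on types $1,\dots,d$ consists of probability generating functions $h_i$ and $f_{ij}$, $i\ne j$. A cascade starts with a number of type-$i$ immigrants drawn from $h_i$, for each $i$. Every event of type $j$ has a number of type-$i$ children drawn from $f_{ij}$. All draws are independent. The vector $X$ counts all events of the cascade by type. We assume that $X$ is finite almost surely and that
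$$h_i(0)>0,\qquad h_i'(0)>0,\qquad f_{ij}(0)>0 .$$
There is an edge $j\to i$ if $f_{ij}\not\equiv1$. Two networks are *equivalent* if they give $X$ the same law. A network is *identifiable* if no other network is equivalent to it.

Let $u_j$ be the generating function of one type-$j$ event together with its descendants. Then
$$F(z):=\mathbb E z^X=\prod_i h_i(u_i(z)),\qquad u_j=z_j\prod_{i\ne j}f_{ij}(u_i).\tag{1}$$

Self-excitation is covered by absorbing it. Given a self-offspring law $f_{ii}$, solve $B_i(u)=uf_{ii}(B_i(u))$ and replace $h_i,f_{ij}$ by $h_i\circ B_i,\ f_{ij}\circ B_i$. This preserves $F$ and all edges between distinct types. So self-excitation cannot be separated from an unknown immigration law.

**Definition 2.2 (Observed Process).** In every time bin $t\in\mathbb Z$ a cascade is launched. Each of its events has an integer lag $L$ and is recorded in bin $t+L$. The cascades with their lags are i.i.d. over $t$, and the lags are otherwise arbitrary. We observe the vector $N_t$ of counts recorded in bin $t$.

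By the cluster representation (Hawkes and Oakes, 1974), this includes stationary linear Hawkes processes with positive baselines, binned at any width.

### 2.2 Approximation by an Instantaneous Model

**Lemma 2.3 (Long Windows).** If $\mathbb E|X|<\infty$, then for every $z\in(0,1]^d$,
$$\big(\mathbb E z^{N_1+\dots+N_k}\big)^{1/k}\longrightarrow F(z)\qquad(k\to\infty).$$

The proof is in Appendix A. Thus the observed process determines the law of $X$. Conversely, equivalent networks with zero lags give the same observed process. A network can therefore be recovered under every lag mechanism exactly when it is identifiable.

## 3. Networks with Feedback: Identifiability from the Totals

### 3.1 Definitions

Put $\lambda_i=h_i'(0)/h_i(0)$, and define the *normal form* $(r,H,G)$ by
$$r_j=\lambda_j\prod_{i\ne j}f_{ij}(0),\qquad H_i(y)=\frac{h_i(y/\lambda_i)}{h_i(0)},\qquad G_{ij}(y)=\frac{f_{ij}(y/\lambda_i)}{f_{ij}(0)} .$$
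With $y_i=\lambda_iu_i$, equation (1) becomes
$$\frac{F(z)}{F(0)}=\prod_iH_i(y_i),\qquad y_j=r_jz_j\prod_{i\ne j}G_{ij}(y_i).\tag{2}$$

**Lemma 3.1 (Normal Form).** Networks correspond bijectively to triples $(r,H,G)$ such that $r_i>0$, the series $H_i=1+y+\cdots$ and $G_{ij}=1+\cdots$ have nonnegative coefficients, and the series $\prod_iH_i(y_i(z))$ is finite at $z=\mathbf 1$.

**Definition 3.2 (Profiles).** For type $i$, use $m=yH_i'(y)/H_i(y)=y+\cdots$ as a variable in place of $y$. The *profiles* are the power series $w_i,c_{ij}$ given by
$$\mathrm d\log H_i=w_i(m)\,\mathrm dm,\qquad \mathrm d\log G_{ij}=c_{ij}(m)\,\mathrm d\log H_i .$$
We also write $v_i=1/w_i$.

Here $m$ is the mean of an exponential tilt of the immigration law, and $mv_i(m)$ is its variance. We have $w_i(0)=1$ and $c_{ij}(0)=G_{ij}'(0)\ge0$. The edge $j\to i$ is present exactly when $c_{ij}\not\equiv0$. Since $\mathrm d\log y=w_i(m)\,\mathrm dm/m$, the profiles determine $H$ and $G$.

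### 3.2 Necessary and Sufficient Conditions for Equivalence

For each nonempty set $S$ of types, define a series in variables $(s_i)_{i\in S}$:
$$\Phi_S=\sum_{i\in S}w_i(s_i)\prod_{j\in S\setminus\{i\}}\varphi_{ij},\qquad \varphi_{ij}=\frac{c_{ij}(s_i)}{1+s_jc_{ij}(s_i)} .$$
Tildes refer to a second network.

**Theorem 3.3 (Complete Invariant).** Two networks are equivalent if and only if $r=\tilde r$ and $\Phi_S=\tilde\Phi_S$ for every nonempty $S$.

The proof is in Appendix B. The theorem replaces the implicit system (1) by finitely many identities that are rational in the profiles. For $|S|=2$ these can be solved completely.

**Definition 3.4 (Exceptional Pair).** The pair $\{i,j\}$ is *exceptional* if there is a polynomial
$$Q(s,t)=q_0(s)+q_1(s)t+q_2(s)t^2=p_0(t)+p_1(t)s+p_2(t)s^2$$
with $Q(0,0)\ne0$ such that
$$v_i^2=q_1^2-4q_0q_2,\quad c_{ij}=\frac{q_1+v_i}{2q_0},\qquad v_j^2=p_1^2-4p_0p_2,\quad c_{ji}=\frac{p_1-v_j}{2p_0}.$$
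The corresponding *conjugate* profiles are $\tilde c_{ij}=(q_1-v_i)/(2q_0)$ and $\tilde c_{ji}=(p_1+v_j)/(2p_0)$.

Thus four unknown functions must all come from the nine coefficients of $Q$, which are further constrained by $v_i(0)=v_j(0)=1$.

**Theorem 3.5 (Ambiguous Pairs).**

1. Equivalent networks have the same $w_i$ and the same skeleton. On each pair, their profiles $(c_{ij},c_{ji})$ are either equal or conjugate.
2. A two-type network fails to be identifiable if and only if it is exceptional and has a conjugate whose series $\tilde G_{12},\tilde G_{21}$ have nonnegative coefficients.

**Corollary 3.6 (Sufficient Conditions for Identifiability).** A network with no adjacent exceptional pair is identifiable. In particular, this holds if every edge has an endpoint $i$ for which $v_i^2$ is not a polynomial of degree at most four.

Both proofs are in Appendix B.

### 3.3 Poisson Immigration

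Suppose that each $h_i$ is Poisson with mean $\mu_i$. Then $H_i=e^y$ and $v_i=1$, so the last condition gives no information. Two kinds of offspring law matter here.

- A Bernoulli law with odds $\beta_{ij}\mu_i$ has $G_{ij}=1+\beta_{ij}y$ and $c_{ij}=\beta_{ij}/(1+\beta_{ij}m)$. An absent edge has $\beta_{ij}=0$.
- A Poisson law with mean $\tau\mu_i$ has $G_{ij}=e^{\tau y}$ and $c_{ij}=\tau$.

**Definition 3.7 (Relay).** A set $P$ of at least two types is a *relay* if:

1. it induces a directed path or a directed cycle, where cycles of length two are allowed;
2. every edge inside $P$ has a Bernoulli law;
3. for each $l\notin P$ there is $\tau_l\ge0$ such that $f_{il}$ is Poisson with mean $\tau_l\mu_i$ for all $i\in P$.

To *reverse* $P$, exchange $\beta_{ij}$ and $\beta_{ji}$ for all $i,j\in P$ and keep the rest of the normal form.

**Theorem 3.8 (Equivalence Classes under Poisson Immigration).** Suppose that a network has Poisson immigration. The networks equivalent to it are exactly those obtained by reversing a family of disjoint relays. In particular, it is identifiable if no edge has a Bernoulli law.

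The proof is in Appendix C. So the Poisson form of the offspring laws is not needed to orient the edges. It suffices that, along each edge, one event can trigger two or more.

**Remark 3.9 (Unobserved Marks).** Independence across child types can be relaxed. Suppose that immigration is Poisson and that each type-$j$ event carries an independent positive mark $A$ of unknown law. Given $A$, its numbers of children of the types $i\ne j$ are independent Poisson variables with means $Ag_{ij}$.

Setting $z_l=0$ outside a pair gives a two-type system (2). Each of its two series $G$ either equals $1$ or has only positive coefficients. By Lemma C.1 its profiles are determined. Hence the directed graph is always identifiable in this class.

### 3.4 Estimation

Split $N_1,\dots,N_n$ into $\lfloor n/k\rfloor$ windows of length $k$, where $k\to\infty$ and $k=o(\log n)$. Let $\hat F(z)$ be the $k$-th root of the average of $z^{\text{window sum}}$. Choose a network whose generating function minimizes the $L^1([1/2,1]^d)$ distance to $\hat F$, up to $1/n$.

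**Theorem 3.10 (Consistency).** If the true network is identifiable and $\mathbb E|X|^2<\infty$, then every estimated immigration and offspring law converges in total variation to the true one, in probability.

The proof is in Appendix D.

## 4. Acyclic Networks: Identifiability with Affine Mechanisms

Without feedback, we can drop integrality and the positivity conditions of Definition 2.1. In this section $X\in\mathbb R^d$ has a nonsingular covariance matrix and a cumulant generating function (cgf) that is finite near zero. Identities between cgfs are meant near zero.

### 4.1 Definitions and Problem Formulation

**Definition 4.1 (Affine Model).** An affine model for $X$ is a directed acyclic graph over which the law of $X$ factorizes, with
$$\log\mathbb E\big[e^{tX_i}\mid X_{\mathrm{pa}(i)}\big]=a_i(t)+\sum_{j\in\mathrm{pa}(i)}b_{ij}(t)X_j,\qquad b_{ij}\not\equiv0 .$$

Linear models with independent noise (Shimizu et al., 2006) have linear $b_{ij}$. Acyclic excitation networks have $b_{ij}(t)=\log f_{ij}(e^t)$. Summing $k$ independent copies of $X$ multiplies each $a_i$ by $k$ and leaves the $b_{ij}$ unchanged. Our problem is to find all affine models for a given law.

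Consider an edge $i\to j$ with no other directed path from $i$ to $j$. Some topological order places $i$ immediately before $j$. Let $J_z(s,t)$ be the cgf of $(X_i,X_j)$ given that the earlier variables equal $z$. It is affine in $z$ and involves only the other parents of $i$ and $j$.

**Definition 4.2 (Morris Edge).** Such an edge is a *Morris edge* if
$$J_z(s,t)=\ell_0(z)J(s,t)+\ell_1(z)s+\ell_2(z)t\tag{3}$$
for affine functions $\ell_0,\ell_1,\ell_2$ and a cgf of the form
$$J(s,t)=\kappa(s)+\tilde\kappa(t)-\frac1\gamma\log\big(1-\gamma\rho M(s)\tilde M(t)\big).\tag{4}$$
Here $\rho\ne0$, and $M=\kappa'-\kappa'(0)$ and $\tilde M=\tilde\kappa'-\tilde\kappa'(0)$ satisfy
$$M'=\nu_0+\nu_1M+\gamma M^2,\qquad \tilde M'=\tilde\nu_0+\tilde\nu_1\tilde M+\gamma\tilde M^2\tag{5}$$
for constants with $\nu_0,\tilde\nu_0>0$. When $\gamma=0$, (4) means $J=\kappa+\tilde\kappa+\rho M\tilde M$.

To *reverse* the edge, exchange $i$ and $j$ in the order and recompute their two conditional laws and parent sets.

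The bivariate normal, bivariate Poisson and Kibble gamma laws all have the form (4).

### 4.2 Necessary and Sufficient Conditions for Equivalence

**Theorem 4.3 (Equivalence of Affine Models).** Reversing a Morris edge gives another affine model for the same law. Any two affine models for the same law are connected by a sequence of such reversals. Hence an affine model is the only one for its law if and only if it has no Morris edge.

The proof is in Appendix E.

Morris (1982) showed that a natural exponential family whose variance is a polynomial of degree at most two in its mean is, up to an affine change of variable, normal, Poisson, gamma, binomial, negative binomial or generalized hyperbolic secant. By (3) and (5), the cause on a Morris edge has such a conditional law whenever that law is nondegenerate. This gives the following.

**Corollary 4.4 (Six Families).** Suppose that, for every variable with a child, the conditional law given its parents is with positive probability nondegenerate and outside these six families. Then the graph and all mechanisms are identifiable among affine models.

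## 5. Examples

**A continuum of networks.** Let $H_1=H_2=1/(1-y)$ and $r_1+r_2<1$. For $\tau\in[0,1]$, take $G_{12}=1/(1-\tau y)$ and $G_{21}=1/(1-(1-\tau)y)$. Equation (2) gives $r_1z_1+r_2z_2=y_1+y_2-y_1y_2$, so
$$F(z)/F(0)=(1-r_1z_1-r_2z_2)^{-1}$$
for every $\tau$. With geometric laws, the same counts are therefore explained by $1\to2$, by $2\to1$, and by a continuum of feedback networks.

**A Bernoulli chain.** Take Poisson immigration and Bernoulli edges $1\to2\to3$. The relays are $\{1,2\}$ and $\{1,2,3\}$, so the equivalence class has three members. If the law on $1\to2$ gives any mass to values above one, there are no relays and the whole network is identifiable.

**Hawkes networks against non-Poisson competitors.** Let the baselines be $\mu_i>0$ and the branching matrix be $(g_{ij})$. Absorbing self-excitation gives $v_i=(1+g_{ii}m/\mu_i)^2$ and $c_{ij}=g_{ij}/\mu_i$. Suppose that $\{i,j\}$ is exceptional.

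If $c_{ji}\ne0$, then $1+c_{ji}s$ divides $Q$, and hence divides $v_i(s)^2$. If $c_{ji}=0$, then $Q$ has degree at most one in $s$, which forces $g_{ii}=0$. Either way $g_{ji}/\mu_j=g_{ii}/\mu_i$, and symmetrically $g_{ij}/\mu_i=g_{jj}/\mu_j$. So the edges between $i$ and $j$ are determined among all networks unless $(\mu_i,g_{ii},g_{ij})$ and $(\mu_j,g_{ji},g_{jj})$ are proportional.

## 6. Conclusion and Limitation

Outside explicit exceptional families, aggregated counts determine an excitation network and all its laws, without parametric assumptions or knowledge of the delays. The equivalence classes are described completely for Poisson immigration and for acyclic affine models.

Limitations: All types must be observed, and immigration must be independent across types. For general immigration with feedback, our criterion is exact but not graphical, and we do not determine which polynomials $Q$ give nonnegative coefficients. We prove consistency but give no rate or efficient algorithm.

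## A. Proofs for the Two Reductions

**Proof of Lemma 2.3.** Let $Y_t$ count the events of cascade $t$ recorded in bins $1,\dots,k$. Let $Y_t^\circ$ be the total of cascade $t$ if $1\le t\le k$, and zero otherwise. By independence,
$$\mathbb Ez^{N_1+\dots+N_k}=\prod_t\mathbb Ez^{Y_t},\qquad F(z)^k=\prod_t\mathbb Ez^{Y_t^\circ}.$$
Every factor lies in $[F(z),1]$, and $|z^a-z^b|\le|a-b|$ for $a,b\in\mathbb N^d$. The logarithms of the two products therefore differ by at most
$$\frac1{F(z)}\sum_t\mathbb E|Y_t-Y_t^\circ|=\frac2{F(z)}\,\mathbb E\sum_{\text{events of one cascade}}\min(|L|,k).$$
The equality holds because $\{1,\dots,k\}$ and its shift by $L$ differ in $2\min(|L|,k)$ points. By dominated convergence, the right side is $o(k)$. ∎

**Proof of Lemma 3.1.** The system for $y$ in (2) has a unique formal solution, and its coefficients are nonnegative. In a network, type-$i$ immigrants occur with positive probability and cascades are finite, so $u_i(\mathbf 1)=1$. Hence the triple determines the network through
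$$\lambda_i=y_i(\mathbf 1),\qquad h_i(u)=\frac{H_i(\lambda_iu)}{H_i(\lambda_i)},\qquad f_{ij}(u)=\frac{G_{ij}(\lambda_iu)}{G_{ij}(\lambda_i)}.\tag{6}$$

Conversely, take a triple as in the lemma. Each $y_i$ is coefficientwise at most $\prod_lH_l(y_l)$. Thus $\lambda_i=y_i(\mathbf 1)$ and $H_i(\lambda_i)$ are finite. So are the $G_{ij}(\lambda_i)$, because $\lambda_j=r_j\prod_iG_{ij}(\lambda_i)$.

Now (6) defines probability laws, and $u_i=y_i/\lambda_i$ solves the system in (1). The formal solution of that system is the generating function of the progeny on the event that it is finite. Since $u_i(\mathbf 1)=1$, cascades are finite. The normal form of this network is the given triple. ∎

## B. Proofs for the Complete Invariant and the Exceptional Pairs

**Proof of Theorem 3.3.** We work with formal power series. We show that two triples give the same series
$$K(z)=\sum_i\log H_i(y_i(z))$$
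exactly when their $r$ and $\Phi_S$ agree. No convergence is needed. For networks, $K=\log(F/F(0))$ determines $F$ because $F(\mathbf 1)=1$.

*Step 1: change of variables.* Put $x_i=z_i\,\partial K/\partial z_i=r_iz_i+\cdots$. These are formal coordinates, so $K(z)=\mathcal K(x)$ for a unique series $\mathcal K=\sum_ix_i+\cdots$.

The series $K$ determines $(r,\mathcal K)$. For the converse, let $K_N$ be the homogeneous part of $K$ of degree $N$. We have $K_1=\sum_ir_iz_i$. For $N\ge2$, Euler's identity and $K=\mathcal K(x)$ give
$$K_N=NK_N+\big(\text{an expression in }\mathcal K,K_1,\dots,K_{N-1}\big),$$
which determines $K_N$. So $(r,\mathcal K)$ determines $K$.

*Step 2: the equations decouple.* Let $m_i=y_iH_i'(y_i)/H_i(y_i)$, and set $c_{ii}=0$. From $z_j=y_j/(r_j\prod_iG_{ij}(y_i))$ we obtain
$$y_i\frac{\partial z_j}{\partial y_i}=z_j\big(\mathbf 1_{i=j}-m_ic_{ij}(m_i)\big).$$
Apply $y_i\,\partial/\partial y_i$ to $K$. The result is $m_i$, and the chain rule gives
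$$x_i=m_i\Big(1+\sum_{j\ne i}c_{ij}(m_i)x_j\Big).\tag{7}$$
This equation involves only one of the unknowns $m_1,\dots,m_d$. Moreover, $\mathcal K=\sum_iA_i(m_i)$, where $A_i'=w_i$ and $A_i(0)=0$.

*Step 3: coefficients.* Fix a nonzero multi-index $n$, with support $S$ and $N=|n|$. By (7), $x_i$ divides $m_i$, so only indices $i\in S$ contribute to $[x^n]\mathcal K$. Lagrange inversion in the single variable $x_i$ gives
$$[x_i^{n_i}]A_i(m_i)=\frac1{n_i}[m^{n_i-1}]\;w_i(m)\Big(1+\sum_{j\ne i}c_{ij}(m)x_j\Big)^{-n_i}.$$
Expanding the negative power,
$$[x^n]\mathcal K=\frac{(N-1)!}{\prod_jn_j!}\sum_{i\in S}[m^{n_i-1}]\;w_i(m)\prod_{j\in S\setminus\{i\}}(-c_{ij}(m))^{n_j}.$$
Since $\varphi_{ij}=-\sum_{a\ge1}(-c_{ij}(s_i))^as_j^{a-1}$, this equals
$$(-1)^{|S|-1}\frac{(N-1)!}{\prod_jn_j!}\Big[\prod_{j\in S}s_j^{n_j-1}\Big]\Phi_S .$$
Thus $\mathcal K$ and the family $(\Phi_S)$ determine each other. ∎

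**Proof of Theorem 3.5.** Singletons $S$ give $w_i=\tilde w_i$. Fix a pair, and write $c=c_{ij}(s)$ and $e=c_{ji}(t)$. The identity $\Phi_{\{i,j\}}=\tilde\Phi_{\{i,j\}}$ reads
$$\frac{w_i(s)(c-\tilde c)}{(1+tc)(1+t\tilde c)}=\frac{w_j(t)(\tilde e-e)}{(1+se)(1+s\tilde e)}.\tag{8}$$
Its constant term is $\delta=c(0)-\tilde c(0)=\tilde e(0)-e(0)$.

If $\delta=0$, setting $t=0$ gives $c=\tilde c$, and setting $s=0$ gives $e=\tilde e$. If the pair is nonadjacent in either network, nonnegativity of the four constant terms forces $\delta=0$. Hence the skeletons agree.

If $\delta\ne0$, let $Q$ be the reciprocal of (8):
$$Q=\frac{v_i(s)(1+tc)(1+t\tilde c)}{c-\tilde c}=\frac{v_j(t)(1+se)(1+s\tilde e)}{\tilde e-e}.\tag{9}$$
The first expression has degree at most two in $t$, and the second has degree at most two in $s$. So $Q$ is a polynomial. Comparing coefficients of $t$ gives
$$q_0(c-\tilde c)=v_i,\qquad q_0(c+\tilde c)=q_1,\qquad q_0c\tilde c=q_2,$$
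and likewise for the coefficients of $s$. These are the equations of Definition 3.4, which proves part 1.

Conversely, those equations imply (9), and hence (8). For $d=2$, a conjugate therefore has the same $\Phi_S$ for all $S$. Keeping $r$ and $H$, it gives the same series (2). If its coefficients are nonnegative, Lemma 3.1 makes it a network. It is a different network because $c-\tilde c=v_i/q_0\ne0$. Together with part 1, this proves part 2. ∎

**Proof of Corollary 3.6.** By Theorems 3.3 and 3.5, an equivalent network has the same $r$ and the same profiles. By Lemma 3.1 it is the same network. For the last claim, both discriminants in Definition 3.4 have degree at most four. ∎

## C. Proof for Poisson Immigration

Call a pair *changed* if its profiles differ between two equivalent networks.

**Lemma C.1.** If $v_i=v_j=1$ and $\{i,j\}$ is changed, then $f_{ij}$ and $f_{ji}$ are Bernoulli, one possibly trivial. Moreover $\beta_{ij}\ne\beta_{ji}$, and the second network exchanges these two numbers.

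**Proof.** Both discriminants of $Q$ equal $1$. If $Q$ had a nonconstant factor in one variable only, its square would divide a discriminant, which is impossible. Since the discriminants are squares, Gauss's lemma also excludes irreducible factors of degree two in either variable. Hence
$$Q=B_1B_2/\delta,\qquad B_a=1+\alpha_as+\beta_at+\rho_ast,$$
where one factor may equal $1$.

By (9) we can label the factors so that
$$c=\frac{\beta_1+\rho_1s}{1+\alpha_1s},\qquad\tilde c=\frac{\beta_2+\rho_2s}{1+\alpha_2s},\qquad\{e,\tilde e\}=\Big\{\frac{\alpha_a+\rho_at}{1+\beta_at}:a=1,2\Big\}.$$
In particular, all $\alpha_a,\beta_a\ge0$. The equations $q_0(c-\tilde c)=1$ and $p_0(\tilde e-e)=1$ become
$$(\beta_1+\rho_1s)(1+\alpha_2s)-(\beta_2+\rho_2s)(1+\alpha_1s)=\delta,$$
$$(\alpha_1+\rho_1t)(1+\beta_2t)-(\alpha_2+\rho_2t)(1+\beta_1t)=\pm\delta .$$
The constant terms give $\beta_1-\beta_2=\delta$ and $\alpha_1-\alpha_2=\pm\delta$. The linear terms give $\rho_1=\rho_2$ and $\alpha_1\beta_2=\alpha_2\beta_1$. The $t^2$ term then gives $\rho_1=0$.

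It follows that $(\alpha_1,\alpha_2)=\pm(\beta_1,\beta_2)$, and nonnegativity selects the plus sign. Finally, $\tilde e(0)-e(0)=\delta$ shows that $c$ and $\tilde e$ are Bernoulli profiles with parameter $\beta_1$, while $\tilde c$ and $e$ have parameter $\beta_2$. ∎

**Proof of Theorem 3.8.** *Necessity.* By Lemma C.1, on a changed pair,
$$\varphi_{ij}=\frac{\beta_{ij}}{1+\beta_{ij}(s_i+s_j)},\qquad\tilde\varphi_{ij}=\varphi_{ji}\ne\varphi_{ij}.$$
Label any three types $1,2,3$. We use the invariance of
$$\Phi_{\{1,2,3\}}=\varphi_{12}\varphi_{13}+\varphi_{21}\varphi_{23}+\varphi_{31}\varphi_{32}.$$

(a) *Only $\{1,2\}$ is changed.* Then $(\varphi_{12}-\varphi_{21})(\varphi_{13}-\varphi_{23})=0$, so $\varphi_{13}=\varphi_{23}$. Setting $s_3=0$ gives $c_{13}(s_1)=c_{23}(s_2)$. The two profiles are therefore the same constant.

(b) *Exactly $\{1,2\}$ and $\{2,3\}$ are changed.* Then
$$(\varphi_{12}-\varphi_{21})\varphi_{13}+(\varphi_{32}-\varphi_{23})\varphi_{31}=\varphi_{12}\varphi_{32}-\varphi_{21}\varphi_{23}.$$
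View this as a rational identity in $s_2$ over the fraction field of $\mathbb R[[s_1,s_3]]$. The nonzero functions among $\varphi_{12},\varphi_{21},\varphi_{32},\varphi_{23}$ have distinct simple poles, each with residue one. If $\varphi_{12}\varphi_{32}\ne0$, the residues at their poles give
$$\varphi_{13}=\big(\beta_{32}^{-1}-\beta_{12}^{-1}+s_3-s_1\big)^{-1}=-\varphi_{31}.$$
Since $\varphi_{13}$ is a power series, this implies $c_{13}(0)=-c_{31}(0)\ne0$, contradicting nonnegativity. The same argument applies to $\varphi_{21}\varphi_{23}$. Thus
$$\varphi_{12}\varphi_{32}=\varphi_{21}\varphi_{23}=0.\tag{10}$$
Taking residues once more gives $\varphi_{13}=\varphi_{31}=0$.

(c) *All three pairs are changed.* The identity is rational in the independent variables $s_1+s_2$, $s_2+s_3$ and $s_1+s_3$. Sending the last to infinity gives $\varphi_{21}\varphi_{23}=\varphi_{12}\varphi_{32}$. If these products were nonzero, their poles would force $\beta_{12}=\beta_{21}$. So (10) holds again.

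Every changed pair carries at least one edge. By (10), two changed pairs that share a type carry one edge each, one entering that type and one leaving it. Each nontrivial component $P$ of the graph of changed pairs is therefore a directed path or cycle of Bernoulli edges.

Let $i,l\in P$ be at distance at least two in that graph. At distance two, (b) gives $c_{il}=0$. Case (a) carries this along a shortest path to all larger distances. So $P$ induces no further edges.

For $l\notin P$, case (a) shows that $c_{il}$ is one constant for all $i\in P$. Hence $P$ is a relay. The two networks share $r$ and $H$, so the second is obtained by reversing these components.

*Sufficiency.* Reverse a relay $P$ and fix $S$. The terms of $\Phi_S$ indexed by $i\notin P$ do not change. If $S\cap P$ is nonempty, the other terms sum to
$$\Phi_{S\cap P}\prod_{l\in S\setminus P}\frac{\tau_l}{1+\tau_ls_l}.$$
If $|S\cap P|=1$, then $\Phi_{S\cap P}=1$. If $S\cap P=\{i,j\}$, it equals $\varphi_{ij}+\varphi_{ji}$, which reversal preserves. If $|S\cap P|\ge3$, it vanishes before and after reversal, since every type has at most one parent in $P$.

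By the proof of Theorem 3.3 and Lemma 3.1, the reversed triple is an equivalent network. Relays disjoint from $P$ remain relays, so they can be reversed in turn. ∎

## D. Proof of Consistency

*Convergence of $\hat F$.* Fix $z\in[1/2,1]^d$ and let $A=\hat F(z)^k$. Let $D_t$ be the number of events of cascade $t$ recorded in bins $1,\dots,n$. Deleting that cascade changes $A$ by at most $D_t/\lfloor n/k\rfloor$.

Each event is recorded in these bins for exactly $n$ launch times, and $D_t$ is at most the size of the cascade. So $\sum_t\mathbb ED_t^2\le n\,\mathbb E|X|^2$. The Efron–Stein inequality gives $\operatorname{Var}A=O(k^2/n)$, while Jensen's inequality gives $\mathbb EA\ge2^{-k\mathbb E|X|}$.

Since $k=o(\log n)$, we get $A/\mathbb EA\to1$ in probability. By Lemma 2.3 and boundedness, $\hat F\to F$ in $L^1([1/2,1]^d)$, in probability. The generating function of the fitted network then does the same.

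*Continuity of the inverse.* It remains to show that networks with $F^{(n)}\to F$ in $L^1([1/2,1]^d)$ converge to the true network. Generating functions are bounded on the unit polydisc, so Montel's theorem gives convergence of their coefficients. By Scheffé's lemma, the laws of $X$ converge in total variation. In particular $r^{(n)}\to r$.

By (2), every network satisfies
$$r_i^a\,[y^a]H_i\le[z_i^a]\frac F{F(0)},\qquad r_jr_i^a\,[y^a]G_{ij}\le[z_jz_i^a]\frac F{F(0)}.$$
Each coefficient of the normal forms is therefore bounded in $n$. Every coefficientwise limit point satisfies (2) with the true $F$. By Lemma 3.1 and identifiability, it is the true normal form.

Next, $y_i^{(n)}$ is coefficientwise dominated by $F^{(n)}/F^{(n)}(0)$, which converges in $\ell^1$. Hence $\lambda_i^{(n)}\to\lambda_i$. By (6), the coefficients of $h_i^{(n)}/h_i^{(n)}(0)$ and $f_{ij}^{(n)}/f_{ij}^{(n)}(0)$ converge to the true ones.

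Fatou's lemma now gives $\limsup_n h_i^{(n)}(0)\le h_i(0)$. The product of these numbers is $F^{(n)}(0)\to F(0)>0$, so each converges. The same argument, using $\prod_if_{ij}(0)=r_j/\lambda_j$, applies to $f_{ij}^{(n)}(0)$. All laws therefore converge pointwise, and hence in total variation. ∎

## E. Proofs for Affine Models

Let $i\in W\subseteq\{1,\dots,d\}$ and $R=W\setminus\{i\}$. Call $i$ *removable* from $W$ if the cgf of $X_i$ given $X_R$ has the form $a(t)+b(t)\cdot X_R$. Since the covariance is nonsingular, $a$ and $b$ are unique. They are linear combinations of finitely many cgfs, so they are analytic and vanish at zero.

Let $K(\theta_R,t)$ be the cgf of $X_W$. By conditioning and uniqueness of Laplace transforms, removability is equivalent to
$$K(\theta_R,t)=K(\theta_R+b(t),0)+a(t).$$
This in turn is equivalent to
$$\partial_tK=a'(t)+b'(t)\cdot\nabla_RK.\tag{11}$$
One direction follows by differentiation, and the other by integrating along the curves $t\mapsto(\theta-b(t),t)$.

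Differentiating (11) in $\theta_R$ at zero shows that $b'(0)$ is the vector of least-squares coefficients. If $i$ and $j$ are both removable from $W$, then $b_{ij}'(0)b_{ji}'(0)$ is their squared partial correlation. Hence
$$b_{ij}'(0)b_{ji}'(0)<1.\tag{12}$$

**Lemma E.1.** If distinct $i$ and $j$ are removable from $W$, then $i$ is removable from $W\setminus\{j\}$.

**Proof.** Write (11) for both $i$ and $j$, and set $\theta_j=0$. Substitute the second equation into the first to eliminate $\partial_jK$. The coefficient of $\partial_iK$ becomes $1-b_{ij}'(\theta_i)b_{ji}'(0)$, which is nonzero near zero by (12). Dividing by it gives (11) for the cgf of $X_{W\setminus\{j\}}$. ∎

Call an order *admissible* if every variable is removable from the initial segment ending with it. An admissible order determines one affine model. Every topological order of an affine model is admissible.

**Lemma E.2.** Let $i$ immediately precede $j$ in an admissible order, with $b_{ji}\not\equiv0$. Exchanging them gives an admissible order if and only if $i\to j$ is a Morris edge.

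**Proof.** *Necessity.* Write $b=b_{ji}$. The two orders give
$$J_z(s,t)=\kappa_z(s+b(t))+\eta_z(t)=\tilde\kappa_z(t+\tilde b(s))+\tilde\eta_z(s),$$
where $\kappa_z$ and $\tilde\kappa_z$ are the cgfs of $X_i$ and $X_j$ given $z$. All terms are affine in $z$, so the identity holds for every $z$. By (12), $p=s+b(t)$ and $q=t+\tilde b(s)$ are local coordinates. Differentiating,
$$D_z:=\partial_s\partial_tJ_z=\kappa_z''(p)\,b'(t)=\tilde\kappa_z''(q)\,\tilde b'(s).\tag{13}$$

Choose $z_0$ at which these functions are actual conditional cgfs and $X_i$ has positive conditional variance. Such a point exists, since otherwise $X_i$ would be an affine function of earlier variables. Drop the subscript at $z_0$.

At $s=0$, the middle expression in (13) is not identically zero. So $\tilde b'(0)\ne0$, and $\tilde\kappa$ is the cgf of a nondegenerate law. Thus $D(0,0)\ne0$. From (13),
$$\frac{\partial_s\partial_t\log|D|}{D}=\frac{(\log\kappa'')''(p)}{\kappa''(p)}=\frac{(\log\tilde\kappa'')''(q)}{\tilde\kappa''(q)}.$$
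Since $p$ and $q$ vary independently, this is a constant, say $2\gamma$. Integrating $(\log M')''=2\gamma M'$ gives $M''=(\nu_1+2\gamma M)M'$. One more integration gives (5), and the same holds for $\tilde M$.

Put $T(s,t)=J(s,t)-\kappa(s)-\tilde\kappa(t)$, which vanishes on both axes. By (13), $D(s,0)$ is proportional to $M'(s)$ and $D(0,t)$ to $\tilde M'(t)$. Integrating $\partial_s\partial_t\log|D|=2\gamma D$ over $[0,s]\times[0,t]$ therefore gives
$$\partial_s\partial_tT=\rho\,M'(s)\tilde M'(t)\,e^{2\gamma T}$$
for a constant $\rho\ne0$. This equation and the values on the axes determine the Taylor coefficients of $T$ recursively. The function $-\gamma^{-1}\log(1-\gamma\rho M\tilde M)$ satisfies both, which proves (4).

Finally, (13) gives $\kappa_z''(p)/\kappa''(p)=\tilde\kappa_z''(q)/\tilde\kappa''(q)$. Both sides must equal a constant $\ell_0(z)$, which is affine in $z$. Then $J_z-\ell_0(z)J$ has zero mixed derivative and is linear on both axes. This is (3).

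*Sufficiency.* Put $\zeta=\rho M(s)$ and $\omega=\tilde M/(1-\gamma\zeta\tilde M)$. Differentiating (4) and using (5),
$$\partial_sJ=\kappa'(s)+\zeta'\omega,\qquad\partial_tJ=\tilde\kappa'(0)+\tilde\nu_0\zeta+(1+\tilde\nu_1\zeta+\gamma\tilde\nu_0\zeta^2)\,\omega .$$
Eliminating $\omega$ gives $\partial_sJ=\alpha(s)+\beta(s)\partial_tJ$, with $\alpha,\beta$ analytic and $\beta(0)=\rho\nu_0\ne0$. By (3),
$$\partial_sJ_z=\ell_0(z)\alpha(s)+\ell_1(z)-\ell_2(z)\beta(s)+\beta(s)\partial_tJ_z .$$
Integrating as for (11) gives $J_z(s,t)=J_z(0,t+\tilde b(s))+\tilde\eta_z(s)$, where $\tilde b'=\beta$ and $\tilde\eta_z$ is affine in $z$.

So $i$ is removable from the initial segment $W$ that ends with $j$. By Lemma E.1, $j$ is removable from $W\setminus\{i\}$. The exchanged order is admissible, and its model contains the edge $j\to i$. ∎

**Proof of Theorem 4.3.** Lemma E.2 proves the first assertion and shows that the reversed model is different.

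Now let $\pi$ and $\tilde\pi$ be topological orders of two affine models for $X$, and let $i$ be last in $\tilde\pi$. Then $i$ is removable from the full set. Apply Lemma E.1 repeatedly, deleting variables from the end of $\pi$. This shows that $i$ is removable from every initial segment of $\pi$ that contains it.

If $j$ immediately follows $i$ in $\pi$, both are removable from the segment ending with $j$. By Lemma E.1, exchanging them keeps the order admissible. Repeating this moves $i$ to the end. Induction on the remaining variables connects $\pi$ to $\tilde\pi$ by adjacent exchanges through admissible orders.

Consider one exchange. If the two variables are not joined by an edge, they are independent given the earlier variables, and the model does not change. If they are joined, Lemma E.2 shows that the exchange reverses a Morris edge. This proves the second assertion, and the third follows from the first two. ∎
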